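\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\adj}{adj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}

\title{A Fixed-$T$ Estimator for the Mean Coefficients of Heterogeneous Panel VAR(1) Models with a Common Error Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the units of a short dynamic panel have different coefficients, difference GMM converges to a pseudo-true value that generally differs from the mean coefficient. We show that in a first-order panel vector autoregression of any dimension $k$, the mean coefficient matrix is point identified and $\sqrt N$-estimable from a number of periods that depends only on $k$. We assume serially independent errors whose unknown covariance matrix is the same for all units and periods, finitely many moments, and a positive fraction of units with distinct stable roots. The coefficients, intercepts and initial values may be arbitrarily dependent, and neither stationarity nor normality is used. For $k\ge2$ the number of periods is finite but not explicit. For a scalar autoregression with coefficients at most one and a common conditional error variance, five waves give a closed-form estimator and four do not suffice. In the scalar case we also allow exogenous regressors and unit-specific variances unrelated to the coefficients, and we characterize which means of functions of the coefficient and the variance are identified when the variances are unrestricted.
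\end{abstract}

\section{Introduction}

Short dynamic panels are usually estimated by the generalized method of moments (GMM) of Arellano and Bond (1991). This method gives each unit its own intercept but imposes common slopes, and its moment conditions are generally misspecified when the slopes differ. Hwang, Kang, and Lee (2022, HKL hereinafter) extend the correction of Windmeijer (2005) to a doubly corrected variance estimator that remains valid in that case.

However, a valid standard error does not move the center of a confidence interval. One of the experiments in HKL is an autoregression whose random coefficient has mean $0.5$. With 500 units, six waves and the strongest heterogeneity, the two-step estimate averages $0.664$. Its standard deviation is $0.069$ and the corrected standard error averages $0.068$. The interval thus has the right length, but it is centered far from the mean coefficient, which has been the natural target since Pesaran and Smith (1995). Chamberlain (2022) and Lee (2026) show that this target is in general not point identified in short panels when only the conditional mean of the errors is restricted.

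We show that a restriction on second moments restores point identification. Consider
\begin{equation}\label{var}
y_{it}=A_iy_{i,t-1}+\eta_i+e_{it},\qquad y_{it}\in\R^k,\quad i=1,\dots,N,\quad t=1,\dots,T,
\end{equation}
where the errors are serially independent with a covariance matrix $\Sigma$ common to all units and periods. Our main result, Theorem \ref{T2}, is that given $\Sigma$ there is a polynomial in finitely many observations of unit $i$ that is \emph{exactly unbiased} for $A_i$. The same polynomial works for every $A_i$, $\eta_i$ and $y_{i0}$, and for all error distributions with enough moments. The matrix $\Sigma$ is a ratio of observable moments as soon as a positive fraction of units have distinct stable roots. Then $E[A_i]$ has a $\sqrt N$-asymptotically normal estimator with $T$ fixed.

The starting point is the observation in HKL that over-identified sample moments cannot all be set to zero, and that the discrepancy matters. We apply it to a single unit. The failure of that unit's equations to have a common solution is measured by a determinant. The expectation of this determinant is free of the intercept, the initial value and the higher moments of the errors, but it still depends on the roots of $A_i$.

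For $k=1$ the results are explicit, and serial independence can be weakened to a constant conditional variance. With a common variance and coefficients at most one, five waves identify the mean coefficient and four do not (Theorem \ref{T1}). With more waves and a rank condition, we can add strictly exogenous regressors with unit-specific slopes, as well as unit-specific variances whose low-order moments do not depend on the coefficients or the initial value (Theorem \ref{T3}). Some restriction across units is necessary in this scalar model. Theorem \ref{T4} finds all functions of the coefficient and the variance whose means are identified when the variances are unrestricted, and the coefficient is not one of them.

For static random coefficient models, fixed-$T$ identification is studied by Chamberlain (1992), Arellano and Bonhomme (2012), and Graham and Powell (2012). For dynamic models, the methods of Pesaran and Smith (1995), Hsiao, Pesaran, and Tahmiscioglu (1999), and Okui and Yanagi (2019) rely on large $T$. Lee (2026) derives bounds for fixed $T$, and Bonhomme (2026) surveys models with feedback.

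The closest positive result is that of Pesaran and Yang (2024), who build on Robinson (1978). They identify moments of a scalar autoregressive coefficient when the first differences are stationary and the variances are independent of the coefficients. They need only four waves for the mean, but every stable unit must have started in the distant past, and there are no other regressors. Mavroeidis, Sasaki, and Welch (2015) use Gaussian errors and a completeness condition. Tang and Yu (2026) identify the distribution of the coefficients in a single equation with covariates, under conditions that leave the error covariances unrestricted. Our identification comes from the error covariances and needs no covariates. To our knowledge, Theorem \ref{T2} is the first fixed-$T$ point identification result for $E[A_i]$ in \eqref{var} that uses neither stationarity, nor a parametric error distribution, nor an external instrument.

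Several ingredients have precedents. Homoskedasticity as a source of moment conditions goes back to Ahn and Schmidt (1995). Looking for statistics whose means are free of individual effects is the functional differencing of Bonhomme (2012). Our proof of Theorem \ref{T4} uses the link between identification of a mean and unbiased estimation within a unit, which appears in Lee (2026, Lemma 1).

Section \ref{S2} introduces the over-identification statistic, and Section \ref{S3} gives the five-wave estimator. Section \ref{S4} treats vector autoregressions. Section \ref{S5} considers regressors and unit-specific variances. The scalar results are proved in Appendix A, and Theorem \ref{T2} is proved in Appendix B.

\section{Difference GMM with a Random Coefficient}\label{S2}

Throughout, units are i.i.d. and we observe the $T+1$ waves $y_{i0},\dots,y_{iT}$. We begin with the scalar model
\begin{equation}\label{ar}
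y_{it}=\rho_iy_{i,t-1}+\eta_i+e_{it}.
\end{equation}
The \emph{type} $\alpha_i$ of a unit collects its coefficients, its error variance $\sigma_i^2>0$, its initial value and any other time-invariant latent variables. No form is imposed on the joint distribution of these components. Let $\F_{it}$ be the $\sigma$-field generated by $(\alpha_i,y_{i0},\dots,y_{it})$.

\begin{assumption}\label{A1}
$E[e_{it}\mid\F_{i,t-1}]=0$ and $E[e_{it}^2\mid\F_{i,t-1}]=\sigma_i^2$ for $t=1,\dots,T$.
\end{assumption}

If $z_{it}$ is a function of $y_{i0},\dots,y_{i,t-1}$, the difference GMM moment is
\[
E[z_{it}(\Delta y_{i,t+1}-\rho\Delta y_{it})]=E[(\rho_i-\rho)z_{it}\Delta y_{it}].
\]
Each instrument therefore selects its own weighted average of $\rho_i$. The weights depend on the initial values and need not be positive.

Now look at one unit. The equations $\Delta y_{it}=\rho\Delta y_{i,t-1}$ and $\Delta y_{i,t+1}=\rho\Delta y_{it}$ can have a common solution only if
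\[
K_{it}=(\Delta y_{it})^2-\Delta y_{i,t-1}\Delta y_{i,t+1}
\]
is zero. So $K_{it}$ is a unit-level version of what HKL call the over-identification bias.\footnote{In signal processing the same expression is the energy operator of Kaiser (1990).} Substituting \eqref{ar} gives
\[
K_{it}=\Delta y_{it}(e_{it}-e_{i,t-1})-\Delta y_{i,t-1}(e_{i,t+1}-e_{it}).
\]
The second term has mean zero given $\F_{i,t-1}$. In the first, $\Delta y_{it}$ equals $e_{it}+(\rho_i-1)e_{i,t-1}$ plus an $\F_{i,t-2}$-measurable term. Hence, for $2\le t\le T-1$,
\begin{equation}\label{key}
E[K_{it}\mid\F_{i,t-2}]=\sigma_i^2(2-\rho_i).
\end{equation}
Neither the intercept nor the past of the process appears on the right. If the variance were known, $2-K_{it}/\sigma_i^2$ would be unbiased for $\rho_i$.

\section{A Five-Wave Estimator}\label{S3}

Suppose that $\sigma_i^2=\sigma^2$ is common but unknown, and let $\mu=E[\rho_i]$. Since \eqref{key} holds conditionally on the past, we can multiply $K_{it}$ by earlier observations to obtain an equation for $\sigma^2$. Define
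\[
a_i=\Delta y_{i1}(2\Delta y_{i1}-\Delta y_{i2}),\qquad b_i=(\Delta y_{i1})^2K_{i3},\qquad K_i=(K_{i2}+K_{i3})/2,
\]
and let $a$, $b$ and $K$ be their means.

\begin{theorem}\label{T1}
Suppose that Assumption \ref{A1} holds with $\sigma_i^2=\sigma^2$, that $\rho_i\le1$, and that $E[(\Delta y_{it})^4]<\infty$ for all $t$.
\begin{enumerate}
\item[(i)] If $T\ge4$, then
\begin{equation}\label{closed}
\sigma^2=\frac{a-\sqrt{a^2-4b}}{2},\qquad \mu=2-\frac{K}{\sigma^2}.
\end{equation}
\item[(ii)] Let $\hat\mu$ be given by \eqref{closed} with sample means in place of $(a,b,K)$. If $T\ge4$, $\Pr(\rho_i<1)>0$ and $E[(\Delta y_{it})^8]<\infty$ for all $t$, then $\sqrt N(\hat\mu-\mu)\xrightarrow{d}N(0,\operatorname{Var}(\zeta_i))$, where
\[
\zeta_i=\frac1{\sigma^2}\left\{(2-\mu)\frac{b_i-\sigma^2a_i}{\sqrt{a^2-4b}}-K_i\right\}.
\]
\item[(iii)] If $T\le3$, there are two populations satisfying the hypotheses, with bounded outcomes and $0<\rho_i<1$, that have the same distribution of $(y_{i0},\dots,y_{iT})$ and different values of $\mu$.
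\end{enumerate}
\end{theorem}

The six-wave random coefficient design of HKL satisfies the conditions of part (ii), although its initial values are not stationary and its coefficients are functions of the intercepts. In that design $\hat\mu$ is consistent for $0.5$ at every degree of heterogeneity.

\bigskip
\noindent\textbf{Remark 1 (Linear GMM)} Let $\tau=1/\sigma^2$. Provided the expectations exist, \eqref{key} implies
\begin{align*}
E\big[z_{it}(\Delta y_{i,t+1}-2\Delta y_{it}+\tau\,\Delta y_{it}K_{i,t+2})\big]&=0,&&1\le t\le T-3,\\
E[\mu-2+\tau K_{it}]&=0,&&2\le t\le T-1.
\end{align*}
The first line is difference GMM with $\rho_i$ replaced by an unbiased proxy built from later observations. The system is linear in $(\mu,\tau)$, and it has full rank if $E[z_{it}\Delta y_{it}K_{i,t+2}]\ne0$ for some instrument. Under the regularity conditions of HKL, their doubly corrected variance estimator applies to it without change, and the resulting interval is an interval for $E[\rho_i]$.

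\section{Vector Autoregressions and Feedback}\label{S4}

We now turn to \eqref{var}. The type $\alpha_i$ contains $(A_i,\eta_i,y_{i0})$.

\begin{assumption}\label{A2}
Conditionally on $\alpha_i$, the errors $e_{i1},\dots,e_{iT}$ are independent, with mean zero and a nonrandom positive definite covariance matrix $\Sigma$.
\end{assumption}

Beyond their first two moments, the error distributions may vary with the type and with time. The model includes regressions $w_{it}=\rho_iw_{i,t-1}+x_{it}'\beta_i+\gamma_i+v_{it}$ on predetermined variables. To see this, take $y_{it}=(w_{it},x_{i,t+1}')'$ and let $x_{i,t+1}$ follow its own unit-specific linear equation in $y_{i,t-1}$. The immediate response of $x_{i,t+1}$ to $v_{it}$ is then part of $\Sigma$ and is common, while all lag coefficients are unit-specific.

For a set $I$ of $2k+1$ periods, let $D_{iI}$ be the determinant of the matrix with columns
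\begin{equation}\label{det}
(1,\ y_{it,1},\ y_{i,t-1,1},\ \dots,\ y_{it,k},\ y_{i,t-1,k})',\qquad t\in I,
\end{equation}
in increasing order of $t$, where the last subscript denotes the coordinate. It is zero if some $(A,\eta)$ fits all these periods without error. For $k=1$ and three consecutive periods it equals $K_{it}$. We show that $E[D_{iI}\mid\alpha_i]$ is $\det\Sigma$ times a known symmetric polynomial in the eigenvalues of $A_i$.

Two difficulties arise for $k\ge2$. The determinants depend on $A_i$ only through its eigenvalues. Moreover, we cannot solve for $A_i$ by division, because a ratio of unbiased estimators is biased. We can only add unbiased estimators, or multiply them by using successive blocks of periods. The proof shows that these two operations suffice. First, they give the coefficients of a scalar lag polynomial that removes the intercept and the initial value, whatever $A_i$ is. Next, they give the spectral density of the filtered process. Finally, the division needed to invert this spectral density can itself be carried out by additions and multiplications.

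\begin{theorem}\label{T2}
For every $k\ge1$ there are integers $T_k$ and $m_k$, two $k\times k$ matrices of polynomials $P$ and $U$, and a scalar polynomial $V$, with the following properties. The polynomials are functions of $(y_0,\dots,y_{T_k})$ and depend only on $k$. Write $U_i$ and $V_i$ for the values of $U$ and $V$ at the data of unit $i$, and let
\[
P_i(\Sigma)=\Sigma^{1/2}P(\Sigma^{-1/2}y_{i0},\dots,\Sigma^{-1/2}y_{iT_k})\Sigma^{-1/2}.
\]
Suppose that Assumption \ref{A2} holds, $T\ge T_k$, and $E\|y_{it}\|^{m_k}<\infty$ for all $t$.
\begin{enumerate}
\item[(i)] $E[P_i(\Sigma)\mid\alpha_i]=A_i$.
\item[(ii)] Suppose in addition that, with positive probability, $A_i$ has $k$ distinct eigenvalues of modulus less than one. Then $E[V_i]>0$ and
\[
\Sigma=\frac{E[U_i]}{E[V_i]},\qquad E[A_i]=E[P_i(\Sigma)],\qquad E[\eta_i]=E[y_{i1}-P_i(\Sigma)y_{i0}].
\]
\item[(iii)] Let $\widehat\Sigma=\sum_iU_i/\sum_iV_i$ and $\widehat A=N^{-1}\sum_iP_i(\widehat\Sigma)$. Under the condition in (ii), $\sqrt N\operatorname{vec}(\widehat A-E[A_i])$ converges to a centered normal distribution whose covariance matrix can be consistently estimated.
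\end{enumerate}
The conclusions about $A_i$ hold for any polynomial $f(A_i)$ in its place, with a different statistic $P_i(\Sigma)$ and with $T_k$ and $m_k$ depending also on the degree of $f$.
\end{theorem}

The last sentence covers the variances of the coefficients and the mean impulse response $E[A_i^h]$ at each given horizon. Part (i) allows unit roots, explosive roots and repeated roots. The condition in (ii) is used only to recover $\Sigma$, and it concerns only a positive fraction of the units.

\bigskip
\noindent\textbf{Remark 2 (Number of periods and precision)} For $k\ge2$ the proof establishes that $T_k$ is finite but gives no useful bound on it. In principle $P$ can be found by matching coefficients, since its expectation is a polynomial in $A_i$, $\eta_i$, $y_{i0}$ and the error moments. We make no efficiency claim for any estimator in this paper. Because they use higher moments of the data, they may need a large $N$ to be precise. Higher-order autoregressions and time effects are not covered.

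\section{Regressors and Unit-Specific Variances}\label{S5}

\subsection{Strictly Exogenous Regressors}

Consider the model of Pesaran and Smith (1995),
\begin{equation}\label{arx}
y_{it}=\rho_iy_{i,t-1}+x_{it}'\beta_i+e_{it},
\end{equation}
where $y_{it}$ is scalar and the first element of $x_{it}\in\R^r$ is one. The type now includes $\beta_i$ and $X_i=(x_{i1},\dots,x_{iT})$, so the coefficients may depend on the regressors in any way.

Fix a block of periods $s+1,\dots,s+n$. Let $Y$, $Y_-$ and $X$ stack $y_{it}$, $y_{i,t-1}$ and $x_{it}'$ over the block. For a skew-symmetric $n\times n$ matrix $S$, define the polynomial $p_S(\rho)=\sum_{t<u}S_{tu}\rho^{u-t-1}$. Call the block \emph{regular} if $X$ has rank $r$ and every polynomial $p$ of degree at most $n-2$ with
\begin{equation}\label{pcond}
p(1)+p'(1)=0
\end{equation}
equals $p_S$ for some skew-symmetric $S$ with $SX=0$. This is a rank condition on the observed matrix $X$.

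\begin{lemma}\label{L1}
Let \eqref{arx} and Assumption \ref{A1} hold. If $S$ is a skew-symmetric function of $X_i$ with $SX=0$, then
\[
E[Y'SY_-\mid\F_{is}]=\sigma_i^2p_S(\rho_i).
\]
If $n\ge2r+1$, the block is regular for Lebesgue almost all values of the nonconstant regressors. In particular, it is regular when $r=1$ and $n\ge3$.
\end{lemma}

Split the sample into three consecutive blocks, numbered $0$, $1$ and $2$. For a regular block $j$, let $Q_j(p)=Y'SY_-$, where $S$ has the smallest Frobenius norm among skew-symmetric matrices with $SX=0$ and $p_S=p$. We use the polynomials $\kappa(\rho)=2-\rho$, $\ell(\rho)=(1-\rho)^2$ and $\kappa\ell$, all of which satisfy \eqref{pcond}.

\begin{assumption}\label{A3}
Almost surely:
\begin{enumerate}
\item[(i)] the regressors in block $0$ have rank $r$, and blocks $1$ and $2$ are regular with at least five periods each;
\item[(ii)] $\rho_i\le1$ and $\Pr(\rho_i<1\mid X_i)>0$;
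\item[(iii)] $E[\sigma_i^2\mid\rho_i,X_i]=s_1(X_i)$ and $E[\sigma_i^4\mid\rho_i,X_i]=s_2(X_i)$ for unknown finite functions $s_1$ and $s_2$;
\item[(iv)] $E[y_{it}^4\mid X_i]<\infty$ for all $t$.
\end{enumerate}
\end{assumption}

If the nonconstant regressors have a joint density, (i) holds with $T=r+2\max(5,2r+1)$. Let $B_i$ and $B_i^-$ be the least squares coefficients of $y_{it}$ and of $y_{i,t-1}$ on $x_{it}$ in block $0$. Write $E_X$ for expectation given $X_i$.

\begin{theorem}\label{T3}
Suppose that \eqref{arx} and Assumptions \ref{A1} and \ref{A3} hold. Then
\begin{equation}\label{s1}
s_1(X_i)=E_X[Q_1(\ell)+2Q_1(\kappa)]-\frac{E_X[Q_1(\kappa)Q_2(\kappa)]\;E_X[Q_1(\kappa\ell)]}{E_X[Q_1(\ell)Q_2(\kappa)]},
\end{equation}
and $E_X[\rho_i]=2-E_X[Q_1(\kappa)]/s_1(X_i)$. If also $E[\sigma_i^2\mid\rho_i,\beta_i,y_{i0},X_i]=s_1(X_i)$, then
\[
E_X[\beta_i]=E_X[B_i-2B_i^-]+E_X[Q_1(\kappa)B_i^-]/s_1(X_i).
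\]
If $s_1$ and $s_2$ are constant and the statistics inside these expectations have finite variances, the same formulas hold with unconditional expectations, and their sample analogues are $\sqrt N$-consistent and asymptotically normal.
\end{theorem}

The variance condition holds, for example, if $y_{it}$ has eight moments and $X_i$ lies in a compact set on which Assumption \ref{A3}(i) holds. One can select such units using $X_i$, in which case the means refer to the selected units. For $r=1$, Assumption \ref{A3}(iii) is implied by the independence of $\sigma_i^2$ and $\rho_i$ assumed by Pesaran and Yang (2024). Their stationarity condition can therefore be dropped at the cost of finitely many additional waves.

\subsection{Unrestricted Variances}

Return to \eqref{ar}, and let $\sigma_i^2$ be arbitrarily related to $\rho_i$. Let $\mathcal P$ be the class of populations that satisfy Assumption \ref{A1}, have $|\rho_i|<1$, and have outcomes with finite moments of all orders. For $f:(-1,1)\times(0,\infty)\to\R$, say that $E[f(\rho_i,\sigma_i^2)]$ is \emph{identified at $T$} if it takes the same value in any two members of $\mathcal P$ in which it exists and which have the same distribution of $(y_{i0},\dots,y_{iT})$.

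\begin{theorem}\label{T4}
$E[f(\rho_i,\sigma_i^2)]$ is identified at some finite $T$ if and only if $f(\rho,v)$ is the restriction of a polynomial such that
\begin{equation}\label{char}
f(\rho,0)\text{ is constant in }\rho\qquad\text{and}\qquad \frac{\partial f}{\partial\rho}(1,v)+v\,\frac{\partial f}{\partial v}(1,v)=0\ \text{ for all }v.
\end{equation}
\end{theorem}

Thus none of $E[\rho_i]$, $E[\sigma_i^2]$ and $E[\sigma_i^2\rho_i]$ is identified in $\mathcal P$ at any $T$. The average of $\rho_i$ with the positive weights $\sigma_i^2(1-\rho_i)^2$ is identified, and by Lemma \ref{L1} six waves are enough for it. The counterexamples behind Theorems \ref{T1}(iii) and \ref{T4} have errors that satisfy Assumption \ref{A1} but need not be serially independent.

\appendix
\section*{Appendix A: Proofs for the Scalar Model}

We drop the index $i$ where no confusion can arise, and write $d_t=\Delta y_t$.

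\bigskip
\noindent\textbf{Proof of Lemma \ref{L1}:} Stack the errors in $e$. Since $Y_-'SY_-=0$ and $X'S=0$, we have $Y'SY_-=e'SY_-$. For periods $t$ and $u$ in the block, $E[e_ty_{u-1}\mid\F_s]$ is $\sigma^2\rho^{u-t-1}$ if $u>t$ and zero otherwise. This gives the first claim.

Number the periods of the block $1,\dots,n$. If $SX=0$, the rows and columns of $S$ sum to zero, so
\[
p_S(1)+p_S'(1)=\sum_{t<u}(u-t)S_{tu}=\tfrac12\sum_{t,u}(u-t)S_{tu}=0.
\]
Hence a block with $X$ of rank $r$ is regular if and only if the attainable $p_S$ span a space of dimension at least $n-2$.

Consider the design consisting of the constant and the indicators of periods $n-r+1,\dots,n-1$. For each $h=2,\dots,n-1$ there is a triple $(t,t+1,t+h)$ that avoids those periods. Take $t=1$ if $h\le n-r-1$, and $t=n-h$ if $h\ge r+1$. These cases are exhaustive because $n\ge2r+1$. The skew-symmetric matrix whose only nonzero entries above the diagonal are $S_{t,t+1}=S_{t+1,t+h}=1$ and $S_{t,t+h}=-1$ satisfies $SX=0$. It has $p_S=1+\rho^{h-2}-\rho^{h-1}$. These $n-2$ polynomials have distinct degrees, so this design is regular.

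For general $X$ of rank $r$, the admissible matrices are $M\tilde SM$, where $\tilde S$ is skew-symmetric and $M=\det(X'X)I-X\adj(X'X)X'$. The linear map $\tilde S\mapsto p_{M\tilde SM}$ has entries that are polynomials in $X$. One of its minors of order $n-2$ is nonzero at the design above, and is therefore nonzero almost everywhere. \qed

\bigskip
The two negative results use laws on a grid. Given $|\rho_0|<1$ and $v_0>0$, let $\Y=\{j\epsilon:j=-n,\dots,n\}$, where $n\ge2$ and
\[
\epsilon^2/4<v_0<(1-\rho_0^2)n^2\epsilon^2.
\]
If $\epsilon^2/4<v<n^2\epsilon^2-m^2$, then $(m,m^2+v)$ is interior to the convex hull of $\{(y,y^2):y\in\Y\}$. So some strictly positive probability vector on $\Y$ has mean $m$ and variance $v$.

Set $y_0=0$ and $\theta=(\eta,\rho,v)$. Call a law on $\Y^T$ \emph{$\theta$-admissible} if, after every history, $y_t$ has strictly positive conditional probabilities, conditional mean $\eta+\rho y_{t-1}$ and conditional variance $v$. Such laws exist for all $\theta$ in an open neighborhood $\Theta_0$ of $(0,\rho_0,v_0)$. A finite mixture of admissible laws is a population satisfying Assumption \ref{A1}, with the label of the component included in the type. We call a function on $\Y$ \emph{quadratic} if it lies in the span of $1,y,y^2$.

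\begin{lemma}\label{L2}
Let $\Theta$ be $\Theta_0$ or its slice $\{v=v_0\}$. Suppose that, for each $\theta\in\Theta$, the function $\phi:\Y^T\to\R$ has the same mean under all $\theta$-admissible laws. Then there are polynomials $m_t(\theta;y_1,\dots,y_t)$ in the free coordinates of $\theta$ such that $m_T=\phi$ and $m_0(\theta)$ is that mean. For $t\ge1$, every coefficient of $m_t$ is quadratic in $y_t$, and after extending these quadratics to $\R$,
\begin{equation}\label{rec}
m_{t-1}(\theta;y_1,\dots,y_{t-1})=\Big(1+\frac v2\partial_y^2\Big)m_t(\theta;y_1,\dots,y_{t-1},y)\Big|_{y=\eta+\rho y_{t-1}}.
\end{equation}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{L2}:} We use backward induction. Suppose that $m_t$ is a polynomial in $\theta$ that equals $E[\phi\mid y_1,\dots,y_t]$ under every $\theta$-admissible law, as is true for $t=T$. Fix one history $(y_1,\dots,y_{t-1})$, and perturb the conditional probabilities of $y_t$ after it by a small vector orthogonal to $1,y,y^2$. The law stays admissible. The mean of $\phi$ changes by the probability of the history, which is positive, times the inner product of the perturbation with $m_t$. This change must be zero, so $m_t$ is quadratic in $y_t$ for each $\theta\in\Theta$. Since $\Theta$ is open in its free coordinates, the same holds for each coefficient of $m_t$. Taking the conditional mean of a quadratic gives \eqref{rec}. \qed

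\bigskip
\noindent\textbf{Proof of Theorem \ref{T1}:} (i) Let $D=E[(2-\rho)d_1^2]$. Since $d_1$ is $\F_1$-measurable, \eqref{key} gives $b=\sigma^2D$. Since $d_2=\rho d_1+e_2-e_1$ and $E[d_1(e_2-e_1)\mid\alpha]=-\sigma^2$, we have $a=D+\sigma^2$. So the roots of $x^2-ax+b$ are $\sigma^2$ and $D$. Now $2-\rho\ge1$ and $E[d_1^2\mid\alpha]\ge\sigma^2$, so $\sigma^2$ is the smaller root. The formula for $\mu$ follows from \eqref{key}.

(ii) If $\Pr(\rho<1)>0$, then $\sqrt{a^2-4b}=D-\sigma^2>0$. The smaller root is then a smooth function of $(a,b)$, with gradient $(-\sigma^2,1)/\sqrt{a^2-4b}$. The central limit theorem and the delta method give the result.

(iii) It suffices to treat $T=3$. Take $\Y=\{-2,\dots,2\}$, $\rho_0=1/2$ and $v_0=2$, with $\Theta_0$ small enough that $0<\rho<1$. We claim that the admissible laws with $v=2$ span all $125$ dimensions of $\R^{\Y^3}$. Let $\phi$ have mean zero under all of them. We must show that $\phi=0$. We use repeatedly that a polynomial of degree at most four is determined by its values on $\Y$. In particular, if $c$ and $cy$ are quadratic on $\Y$, then $c$ is affine, and if $cy^2$ is also quadratic, then $c$ is constant.

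By Lemma \ref{L2}, $\phi=g_0+g_1y_3+g_2y_3^2$ for functions $g_j$ of $(y_1,y_2)$, and
\[
m_2=g_0+g_1(\eta+\rho y_2)+g_2\{(\eta+\rho y_2)^2+v\}.
\]
The coefficients of $m_2$ in $(\eta,\rho)$ are quadratic in $y_2$. So, as functions of $y_2$, $g_2$ is constant, $g_1$ is affine and $g_0$ is quadratic. Thus
\[
\phi=c_1y_2^2+c_2y_2y_3+c_3y_3^2+c_4y_2+c_5y_3+c_6,
\]
where the $c_j$ are functions of $y=y_1$. Then $m_1$ is this expression evaluated at $y_2=\eta+\rho y$ and $y_3=(1+\rho)\eta+\rho^2y$, plus $v\{c_1+c_2\rho+c_3(1+\rho^2)\}$. Each coefficient of $m_1$ is quadratic in $y$, which has the following consequences.
\begin{itemize}
\item The $\eta^2$ term is $c_1+c_2(1+\rho)+c_3(1+\rho)^2$, so $c_1$, $c_2$ and $c_3$ are quadratic.
\item The coefficients of $\eta\rho^3$, $\eta\rho^2$, $\rho^4$ and $\rho^3$ are $2c_3y$, $2(c_2+c_3)y$, $c_3y^2$ and $c_2y^2$. So $c_2$ and $c_3$ are constant.
\item The coefficients of $\eta\rho$ and $\rho^2$ now show that $q=2c_1y+c_5$ and $c_1y^2+c_5y=qy-c_1y^2$ are quadratic. So $c_1$ is affine, with slope $\gamma$ equal to the $y^2$ coefficient of $q$, and $c_5$ is quadratic with $y^2$ coefficient $-\gamma$.
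\item The coefficients of $\eta$, $\rho$ and $1$ show that $c_4+c_5$, $c_4y$ and $c_6$ are quadratic. So $c_4$ is affine.
\end{itemize}
Therefore $\phi$ equals $\gamma(y_1y_2^2-y_1^2y_3)$ plus a polynomial of degree at most two. By \eqref{rec}, the first part has mean $\gamma\rho\eta(\eta^2+v)$. The mean of the second has degree at most two in $\eta$, so $\gamma=0$.

Write $\phi$ as a polynomial in $(d_1,d_2,d_3)$. This vector has mean $\eta(1,\rho,\rho^2)$ and a covariance matrix free of $\eta$. Both the quadratic and the linear part of $\phi$ must therefore vanish at $(1,\rho,\rho^2)$ for all $\rho$. This leaves $\phi=c(d_2^2-d_1d_3)+c'$ with constants $c$ and $c'$. Its mean is $cv(2-\rho)+c'$, so $\phi=0$ and the claim holds.

Choose a basis $\pi_1,\dots,\pi_{125}$ of admissible laws with $v=2$, and let $\bar\pi$ be their average. Fix a vector on $\Y$ that is orthogonal to $1$ and $y$ and has inner product one with $y^2$. Add $v-2$ times this vector to every conditional probability vector of $\pi_j$. For $v$ near $2$ this gives an admissible law $\pi_j^v$ with the same $(\eta,\rho)$ and with variance $v$. By continuity, $\bar\pi=\sum_jw_j(v)\pi_j^v$ with all $w_j(v)>0$ for some $v\ne2$, and the weights necessarily sum to one. So $\bar\pi$ is generated by one population with common variance $2$ and by another with common variance $v$. By \eqref{key}, their mean coefficients satisfy $2(2-\mu)=v(2-\mu')>0$. Hence $\mu\ne\mu'$. \qed

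\bigskip
\noindent\textbf{Proof of Theorem \ref{T3}:} Apply Lemma \ref{L1} to block $2$ and then to block $1$, and use Assumption \ref{A3}(iii). This gives
\[
E_X[Q_1(p)]=s_1E_X[p(\rho)],\qquad E_X[Q_1(p)Q_2(q)]=s_2E_X[p(\rho)q(\rho)].
\]
By Assumption \ref{A3}(ii), $E_X[\kappa\ell]>0$. The right side of \eqref{s1} therefore equals $s_1E_X[\ell+2\kappa-\kappa^2]$, and $\ell+2\kappa-\kappa^2=1$ identically. The formula for $E_X[\rho]$ follows.

The variable $B^-$ is determined before block $1$, so $E[Q_1(\kappa)B^-\mid\alpha]=\sigma^2(2-\rho)E[B^-\mid\alpha]$. The factor $(2-\rho)E[B^-\mid\alpha]$ is a function of $(\rho,\beta,y_0,X)$. Under the additional condition, we thus have $E_X[Q_1(\kappa)B^-]=s_1E_X[(2-\rho)B^-]$. The stated expression for $E_X[\beta]$ then equals $E_X[B-\rho B^-]$, and $E[B-\rho B^-\mid\alpha]=\beta$.

If $s_1$ and $s_2$ are constant, the same calculations hold unconditionally. The formulas are smooth functions of finitely many means with nonzero denominators, so the delta method applies. \qed

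\bigskip
\noindent\textbf{Proof of Theorem \ref{T4}:} We first prove sufficiency. Condition \eqref{char} says that $f$ is a constant plus a finite sum $\sum_{j\ge1}v^jp_j(\rho)$ with $p_j'(1)+jp_j(1)=0$. So $p_j=p_j(1)\kappa^j+\ell q_j$ for a polynomial $q_j$. Since $\kappa^{j-1}$ and $\ell^{j-1}$ are coprime, we can write $q_j=q_{j1}\kappa^{j-1}+q_{j2}\ell^{j-1}$. Thus $v^jp_j$ is a linear combination of products of $j$ factors of the form $vp(\rho)$, each with $p$ satisfying \eqref{pcond}. By Lemma \ref{L1} with $r=1$, each factor is the conditional mean of a statistic on a block, given the past of that block. Multiplying such statistics on successive blocks, and summing, gives a polynomial in the data with mean $E[f]$.

For necessity, suppose that $E[f]$ is identified at $T$. Fix $(\rho_0,v_0)$ and the corresponding grid, with $|\rho|<1$ on $\Theta_0$. Suppose that $\sum_jc_j\pi_j=0$ is a nontrivial linear relation among $\theta_j$-admissible laws. Then $\sum_jc_j=0$, and the positive and negative coefficients, once normalized, define two members of $\mathcal P$ with the same distribution of the data. Hence $\sum_jc_jf(\rho_j,v_j)=0$. So the assignment of $f(\rho,v)$ to each $\theta$-admissible law extends to a linear functional on $\R^{\Y^T}$. In other words, some $\phi$ has mean $f(\rho,v)$ under every $\theta$-admissible law.

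By Lemma \ref{L2}, $f$ agrees near $(\rho_0,v_0)$ with the polynomial $m_0$, which does not depend on $\eta$. Since the domain of $f$ is connected, $f$ is a single polynomial. The recursion \eqref{rec} is a polynomial identity, so it holds for all $\theta\in\R^3$. Setting $\eta=v=0$ along the zero history gives $f(\rho,0)=\phi(0,\dots,0)$, which is the first condition in \eqref{char}.

For the second condition, define
\[
\mathcal D_ym=\Big(\partial_\rho-y\partial_\eta-\frac v2\partial_\eta^2+v\partial_v\Big)m\,\Big|_{(\eta,\rho)=(0,1)}.
\]
We show by backward induction that $\mathcal D_{y_t}m_t=0$ for every history and every $v$. This is trivial for $t=T$. Suppose that it holds for $t$. Fix $(y_1,\dots,y_{t-1})$, and write $x=y_{t-1}$ and $m=m_t(\theta;y_1,\dots,y_{t-1},y)$. Then $\mathcal D_ym$ has degree at most three in $y$ and vanishes on $\Y$, so it is identically zero. Let $\mathcal N=1+\frac v2\partial_y^2$, and denote derivatives of $m$ by subscripts. Since $m$ is quadratic in $y$, differentiating \eqref{rec} gives, at $(\eta,\rho,y)=(0,1,x)$,
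\begin{align*}
\mathcal D_xm_{t-1}&=\mathcal Nm_\rho-x\mathcal Nm_\eta-\frac v2(\mathcal Nm_{\eta\eta}+2m_{\eta y}+m_{yy})+v\mathcal Nm_v+\frac v2m_{yy}\\
&=\mathcal N\Big(m_\rho-ym_\eta-\frac v2m_{\eta\eta}+vm_v\Big)=0.
\end{align*}
The second equality uses $\mathcal N(ym_\eta)=y\mathcal Nm_\eta+vm_{\eta y}$. For $t=0$, the identity $\mathcal D_0m_0=0$ is the second condition in \eqref{char}. \qed

\section*{Appendix B: Proofs for the Vector Autoregression}

We work conditionally on the type, so $A$, $\eta$ and $y_0$ are constants until the last step.

Call a real polynomial $f(A,\Sigma)$ \emph{estimable} if there are a polynomial statistic $Q(y_0,\dots,y_T)$ and an integer $m$ with the following property: $E[Q]=f(A,\Sigma)$ for all $A$, $\eta$, $y_0$ and $\Sigma>0$, and all independent errors with mean zero, covariance $\Sigma$ and $m$ moments. Let $\mathcal U$ be the set of estimable polynomials. Let $\mathcal R\subset\R[A]$ be the set defined in the same way with $\Sigma$ fixed at the identity. If $f\in\mathcal U$, then $f(\cdot,I)\in\mathcal R$.

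\begin{lemma}\label{L3}
Let $f_1,\dots,f_n\in\mathcal U$, and let $H_1,\dots,H_n$ be polynomial statistics. Suppose that $\sum_jf_jE[H_j]$ equals a polynomial $f(A,\Sigma)$ for all parameter values and all such errors with sufficiently many moments. Then $f\in\mathcal U$. In particular, $\mathcal U$ is an $\R$-algebra. The same statements hold for $\mathcal R$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{L3}:} Let the $H_j$ depend on $y_0,\dots,y_s$, and let $Q_j$ be unbiased for $f_j$. Given $e_1,\dots,e_s$, the path $(y_s,y_{s+1},\dots)$ follows the same model with initial value $y_s$. Hence $\sum_jH_j(y_0,\dots,y_s)Q_j(y_s,y_{s+1},\dots)$ has mean $f$. Taking $H_1$ to be unbiased for another element of $\mathcal U$ gives closure under products. \qed

\bigskip
Let $\mathcal S$ be the ring of real symmetric polynomials in $\lambda=(\lambda_1,\dots,\lambda_k)$. We regard it as a subring of $\R[A]$ by taking $\lambda$ to be the eigenvalues of $A$. Put $J_x(t,u)=x^{u-t-1}$ if $u>t$, and $J_x(t,u)=0$ otherwise. For $I=\{t_0<\dots<t_{2k}\}\subset\{1,2,\dots\}$, define
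\begin{equation}\label{FI}
F_I(\lambda)=\sum_\pi\operatorname{sgn}(\pi)\prod_{j=1}^kJ_{\lambda_j}(t_{\pi(2j-1)},t_{\pi(2j)}),
\end{equation}
where $\pi$ runs over the permutations of $\{0,\dots,2k\}$. Equivalently, in the exterior algebra with generators $\xi_t$, $t\in I$, $F_I$ is the coefficient of $\xi_{t_0}\wedge\dots\wedge\xi_{t_{2k}}$ in
\begin{equation}\label{ext}
\iota\wedge\omega(\lambda_1)\wedge\dots\wedge\omega(\lambda_k),\qquad \iota=\sum_t\xi_t,\qquad \omega(x)=\sum_{t<u}x^{u-t-1}\,\xi_t\wedge\xi_u.
\end{equation}
Two-forms commute, so $F_I\in\mathcal S$.

\begin{lemma}\label{L4}
The determinant defined by \eqref{det} satisfies $E[D_I]=\det\Sigma\cdot F_I(\lambda)$ whenever the errors have $2k$ moments.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{L4}:} Both sides are continuous in $A$, so we may assume that $GAG^{-1}=\operatorname{diag}(\lambda)$ for a complex matrix $G$. Row operations replace $y_t$ by $e_t=y_t-Ay_{t-1}-\eta$ without changing the determinant. Put $\tilde y_t=Gy_t$ and $\tilde e_t=(G')^{-1}\Sigma^{-1}e_t$, where the prime denotes transposition without conjugation. Then
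\[
D_I=\det\Sigma\sum_\pi\operatorname{sgn}(\pi)\prod_{j=1}^k\tilde e_{t_{\pi(2j-1)},j}\;\tilde y_{t_{\pi(2j)}-1,j},
\]
and $E[\tilde y_{u-1}\tilde e_t']$ is diagonal with entries $J_{\lambda_j}(t,u)$.

In each product, write every $\tilde y$ factor as a constant plus a sum of linear functions of single errors, and expand. The $k$ factors $\tilde e$ belong to $k$ different periods. By independence, a term has mean zero unless each of these periods is also supplied by a $\tilde y$ factor. There are only $k$ such factors, so each period is supplied exactly once. The mean of the product is therefore a sum, over bijections between the $\tilde e$ factors and the $\tilde y$ factors, of products of covariances. Since the covariance matrices are diagonal, only the bijection that matches equal coordinates contributes. This gives \eqref{FI}. \qed

\bigskip
The next lemma is used to recover $\Sigma$. Let
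\[
c(\lambda)=\prod_j(1-\lambda_j)^2\prod_{j<l}(\lambda_j-\lambda_l)^2(1-\lambda_j\lambda_l)^2.
\]

\begin{lemma}\label{L5}
For every $f\in\mathcal S$, the polynomial $cf$ is a linear combination of the $F_I$. Hence $\det\Sigma\cdot cf\in\mathcal U$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{L5}:} For a polynomial $H(z_0,\dots,z_{2k})$, write $H^\circ(x)=H(1,x_1^{-1},x_1,\dots,x_k^{-1},x_k)$. Suppose that $H=\sum_t\Lambda(t)z_0^{t_0}\cdots z_{2k}^{t_{2k}}$ is antisymmetric and has only positive exponents. By \eqref{FI},
\[
\sum_I\Lambda(I)F_I(\lambda)=\sum_t\Lambda(t)\prod_jJ_{\lambda_j}(t_{2j-1},t_{2j})=\sum_{h_1,\dots,h_k\ge1}\big([x^h]H^\circ\big)\prod_j\lambda_j^{h_j-1},
\]
where $[x^h]$ extracts the coefficient of $x_1^{h_1}\cdots x_k^{h_k}$. The last sum equals $cf$ if $H^\circ$ equals
\[
\tilde F(x)=\sum_{s\in\{-1,1\}^k}\Big(\prod_js_jx_j^{s_j}\Big)(cf)(x_1^{s_1},\dots,x_k^{s_k}),
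\]
because only $s=(1,\dots,1)$ contributes monomials whose exponents are all positive.

Put $w_j=x_j+x_j^{-1}$ and $W=\prod_j(2-w_j)\prod_{j<l}(w_j-w_l)^2$. Then $c(x)=\pm(x_1\cdots x_k)^{2k-1}W$, and $W$ is unchanged when any $x_j$ is inverted. So $\tilde F/W$ is a symmetric Laurent polynomial that changes sign under each inversion. It follows that
\[
\tilde F=W\prod_j(x_j-x_j^{-1})\,q(w)
\]
for a symmetric polynomial $q$.

The Vandermonde polynomial $\mathcal V=\prod_{j<l}(z_l-z_j)$ satisfies $\mathcal V^\circ=\pm W\prod_j(x_j-x_j^{-1})$. The power sums of $z$ restrict to $1+\sum_j(x_j^n+x_j^{-n})$, and $x_j^n+x_j^{-n}$ is a monic polynomial of degree $n$ in $w_j$. These restrictions therefore generate all symmetric polynomials in $w$, so $q=\tilde q^\circ$ for a symmetric polynomial $\tilde q(z)$. Take $H=\pm z_0\cdots z_{2k}\,\mathcal V\tilde q$. \qed

\bigskip
The next two lemmas produce the filter. Let $\mathcal W\subset\mathcal S$ be the $\R$-algebra generated by the $F_I$. By Lemmas \ref{L3} and \ref{L4}, $\mathcal W\subset\mathcal R$. We use three standard facts.
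\begin{enumerate}
\item[(F1)] If $\omega$ is a nondegenerate two-form on a space of dimension $2n$ over a field of characteristic zero, then multiplication by $\omega$ is injective on forms of degree less than $n$. See Huybrechts (2005, Proposition 1.2.30) for the real case. A symplectic basis makes the map rational, which gives the general case.
\item[(F2)] The integral closure of a subring of a field is the intersection of the valuation rings of the field that contain it (Atiyah and Macdonald, 1969, Corollary 5.22).
\item[(F3)] In an integral extension of rings, every prime ideal of the smaller ring is the contraction of a prime ideal of the larger one (Atiyah and Macdonald, 1969, Theorem 5.10).
\end{enumerate}

\begin{lemma}\label{L6}
Let $\lambda_1,\dots,\lambda_k$ lie in a field of characteristic zero with a non-archimedean absolute value. If $\max_j|\lambda_j|>1$, then $\sup_I|F_I(\lambda)|=\infty$.
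\end{lemma}

\noindent\textbf{Proof of Lemma \ref{L6}:} Let $\mu_1,\dots,\mu_r$ be the distinct values among the $\lambda_j$ whose absolute value exceeds one. Choose a set $S_0$ of $r$ indices at which these values occur. Let $\mathcal L=\{r+1,\dots,r+4k+2\}$, let $\omega_{\mathcal L}(x)$ be the form in \eqref{ext} on the indices $\mathcal L$, and put
\[
a(x)=\sum_{t=1}^rx^{r-t}\xi_t,\qquad b(x)=\sum_{u\in\mathcal L}x^{u-r-1}\xi_u.
\]

The form $\omega_{\mathcal L}(x)$ is nondegenerate for every $x$. Indeed, if $Z$ is the matrix with ones on the superdiagonal, the matrix of the form is $M=(I-xZ)^{-1}Z-Z'(I-xZ')^{-1}$. Then $(I-xZ)M(I-xZ')=Z-Z'$, which has determinant one in even dimension. The vectors $b(1),b(\mu_1),\dots,b(\mu_r)$ are linearly independent because their arguments are distinct. Repeated use of (F1) now shows that
\[
\Xi=b(1)\wedge b(\mu_1)\wedge\dots\wedge b(\mu_r)\wedge\bigwedge_{j\notin S_0}\omega_{\mathcal L}(\lambda_j)\ne0.
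\]
Choose a set $\mathcal L_0\subset\mathcal L$ of $2k+1-r$ indices at which $\Xi$ has a nonzero coefficient. For $h\ge1$, let $I_h=\{1,\dots,r\}\cup(\mathcal L_0+h)$.

Relabel the generators with indices in $\mathcal L_0+h$ by $\mathcal L_0$, and restrict $b$ and $\omega_{\mathcal L}$ to $\mathcal L_0$. On $I_h$ we then have
\[
\omega(x)=\omega_0(x)+\omega_{\mathcal L}(x)+x^h\,a(x)\wedge b(x),
\]
where $\omega_0$ is the form on $\{1,\dots,r\}$. Expanding \eqref{ext} gives
\begin{equation}\label{expo}
F_{I_h}(\lambda)=\sum_{S\subset\{1,\dots,k\}}C_S\Big(\prod_{j\in S}\lambda_j\Big)^h,
\end{equation}
with $C_S$ free of $h$.

The form that defines $C_S$ contains the factor $\bigwedge_{j\in S}a(\lambda_j)$. So $C_S=0$ unless $S$ has at most $r$ elements and the $\lambda_j$, $j\in S$, are distinct. Among such sets, $|\prod_{j\in S}\lambda_j|$ is largest exactly when these values are $\mu_1,\dots,\mu_r$. In that case $a(\mu_1)\wedge\dots\wedge a(\mu_r)$ is a nonzero multiple of $\xi_1\wedge\dots\wedge\xi_r$, so all other factors contribute only through their parts on $\mathcal L_0$. Thus $C_S$ is a nonzero multiple of the chosen coefficient of $\Xi$. By symmetry it equals $C_{S_0}$ for each such $S$.

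Since the characteristic is zero, these terms sum to $C(\mu_1\cdots\mu_r)^h$ with $C\ne0$. Every other nonzero term of \eqref{expo} has a base of strictly smaller absolute value. Hence $|F_{I_h}(\lambda)|\to\infty$. \qed

\begin{lemma}\label{L7}
Each indeterminate $\lambda_j$ is integral over $\mathcal W$. That is, it is a root of a monic polynomial with coefficients in $\mathcal W$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{L7}:} Suppose not. By (F2), there is a valuation $v$ of $\R(\lambda_1,\dots,\lambda_k)$, with values in an ordered abelian group, such that $v\ge0$ on $\mathcal W$ and $\gamma=-\min_jv(\lambda_j)>0$. We turn it into a real-valued one. For nonzero $f\in\R[\lambda]$, let
\[
\nu(f)=\sup\{m/n:\ m\in\mathbb Z,\ n\ge1,\ n\,v(f)\ge m\gamma\},
\]
and put $\nu(0)=\infty$. Since $v$ vanishes on nonzero constants, $v(f)\ge-(\deg f)\gamma$, so $\nu(f)>-\infty$. Comparing with rationals from below and from above gives $\nu(fg)=\nu(f)+\nu(g)$ and $\nu(f+g)\ge\min\{\nu(f),\nu(g)\}$. Also $\nu(1)=0$, $\nu\ge0$ on $\mathcal W$, and $\min_j\nu(\lambda_j)=-1$.

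So $\mathfrak p=\{f:\nu(f)=\infty\}$ is a prime ideal, and $\exp(-\nu)$ induces a non-archimedean absolute value on the fraction field of $\R[\lambda]/\mathfrak p$. In this field, which contains $\R$, we have $\max_j|\lambda_j|>1$ and $|F_I(\lambda)|\le1$ for all $I$. This contradicts Lemma \ref{L6}. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{T2}:} Let $\chi(z)=\det(I-Az)=\prod_j(1-\lambda_jz)$, and let $L$ be the lag operator. In Steps 1 and 2, $\Sigma=I$.

\medskip
\emph{Step 1: An estimable filter.} By Lemma \ref{L7}, $\lambda_1$ is a root of a monic polynomial $q\in\mathcal W[x]$ of some degree $n$. Its coefficients are symmetric, so all the indeterminates $\lambda_j$ are roots, and $\prod_j(x-\lambda_j)$ divides $q$ in $\mathcal S[x]$. Hence
\[
\varphi(z):=(1-z)z^nq(1/z)=\chi(z)\psi(z),
\]
where $\varphi\in\mathcal W[z]$, $\psi\in\mathcal S[z]$, $\psi(0)=1$ and $\psi(1)=0$. Put $\Psi(z)=\psi(z)\adj(I-Az)$, so that
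\[
\Psi(z)(I-Az)=(I-Az)\Psi(z)=\varphi(z)I.
\]
For $t\ge n+1$,
\[
u_t:=\varphi(L)y_t=\Psi(L)(\eta+e_t)=\Psi(L)e_t.
\]
The coefficient of $z^h$ in $\Omega(z)=\Psi(z)\Psi(1/z)'$ is therefore
\[
E[u_{t+h}u_t']=\sum_{j,l}\varphi_j\varphi_l\,E[y_{t+h-j}\,y_{t-l}']
\]
for any $t$ with $t,t+h\ge n+1$. Since $\varphi_j\varphi_l\in\mathcal R$, Lemma \ref{L3} shows that the entries of $\Omega$ lie in $\mathcal R[z,z^{-1}]$.

\medskip
\emph{Step 2: Inversion.} Let
\[
B(z)=(I-A'/z)(I-Az)=I+A'A-Az-A'/z.
\]
Then $B(z)\Omega(z)=\varphi(z)\varphi(1/z)I$. With $p(z)=\det\Omega(z)$, it follows that
\begin{equation}\label{pB}
p(z)B(z)=\varphi(z)\varphi(1/z)\adj\Omega(z)
\end{equation}
has entries in $\mathcal R[z,z^{-1}]$.

We claim that the coefficients of $p$ generate the unit ideal of $\mathcal R$. We have $p(z)=\delta(z)\delta(1/z)$, where $\delta=\det\Psi=\psi^k\chi^{k-1}\in\mathcal S[z]$ and $\delta(0)=1$. So the coefficients of $p$ lie in the ring $\mathcal R\cap\mathcal S$. This ring contains $\mathcal W$, so $\mathcal S$ is integral over it by Lemma \ref{L7}. If the coefficients of $p$ were contained in a maximal ideal of $\mathcal R\cap\mathcal S$, then by (F3) they would be contained in a prime ideal of $\mathcal S$. Modulo that prime, $\delta(z)$ and $\delta(1/z)$ would be nonzero Laurent polynomials over an integral domain with product zero. This is impossible, and the claim follows.

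We now cancel $p$ in \eqref{pB}, by a module version of the argument for McCoy's (1942) theorem on zero divisors. Take one entry of $B(z)$, and let $\bar B(z)$ be its image with coefficients in the $\mathcal R$-module $\R[A]/\mathcal R$. By \eqref{pB}, $p\bar B=0$. Suppose that $\bar B\ne0$. Its coefficients generate a nonzero finitely generated $\mathcal R$-module, which has a quotient isomorphic to $\mathcal R/\mathfrak m$ for some maximal ideal $\mathfrak m$. The image of $\bar B$ in $(\mathcal R/\mathfrak m)[z,z^{-1}]$ is nonzero, because its coefficients generate that quotient. The image of $p$ is nonzero by the claim. Their product is zero, which is impossible over a field.

Hence all coefficients of $B(z)$ have entries in $\mathcal R$. The coefficient of $z$ is $-A$. So there is a matrix $P$ of polynomial statistics with $E[P]=A$ when $\Sigma=I$, and by Lemma \ref{L3}, $\mathcal R=\R[A]$.

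For general $\Sigma$, the process $\Sigma^{-1/2}y_t$ follows \eqref{var} with coefficient matrix $\tilde A=\Sigma^{-1/2}A\Sigma^{1/2}$ and identity error covariance. This proves (i). Likewise, $f(A)$ is a linear combination of monomials in $\tilde A$ of degree at most $\deg f$, with coefficients that are smooth in $\Sigma$. Each monomial is in $\mathcal R$, which gives (i) for $f(A)$.

\medskip
\emph{Step 3: Recovering $\Sigma$.} Now let $\Sigma$ be arbitrary. Put $\phi(z)=(1-z)\chi(z)$ and $t=k+1$, and let
\[
\tilde u_t=\phi(L)y_t=(1-L)\adj(I-AL)e_t.
\]
Since $\tilde u_t$ is a linear combination of $e_1,\dots,e_t$, the matrix $G=E[y_t\tilde u_t']$ is a polynomial in $(A,\Sigma)$ alone, and $E[y_{t+1}\tilde u_t']=AG$. By Lemma \ref{L5}, $\det\Sigma\cdot c\,\phi_j\in\mathcal U$ for every coefficient $\phi_j$ of $\phi$. Lemma \ref{L3} then shows that $H=\det\Sigma\cdot c\,G$ and $AH$ have entries in $\mathcal U$. So do $g=\det H$ and $gA=AH\adj H$.

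Next, $E[(\Delta y_2-A\Delta y_1)\Delta y_1']=E[(e_2-e_1)\Delta y_1']=-\Sigma$, so
\[
g\Sigma=gA\,E[\Delta y_1\Delta y_1']-g\,E[\Delta y_2\Delta y_1'].
\]
By Lemma \ref{L3}, $g\Sigma$ has entries in $\mathcal U$. Hence there are polynomial statistics $V$ and $U$, which do not involve $\Sigma$, with
\[
E[V]=g^2,\qquad E[U]=g^2\Sigma.
\]
We may take $U$ to be symmetric.

Suppose that $A$ has distinct eigenvalues of modulus less than one. Then $c\ne0$. Since $G$ depends only on the loadings of $y_t$ on $e_1,\dots,e_t$, it can be computed under the stationary solution. This gives $G=\sum_j\phi_jA^j\Gamma=\phi(A)\Gamma$, where $\Gamma=\sum_{j\ge0}A^j\Sigma (A')^j$ is positive definite. The matrix $\phi(A)=(I-A)\prod_j(I-\lambda_jA)$ is nonsingular. So $g\ne0$.

\medskip
\emph{Step 4: Averaging over types.} Let $T_k$ be large enough to cover the periods used by $P$, $U$ and $V$. Let $m_k$ be at least the number of error moments that they require, and at least twice their largest degree. Since $e_{it}=y_{it}-A_iy_{i,t-1}-\eta_i$, the errors have $m_k$ conditional moments for almost every type. Steps 2 and 3 give $E[P_i(\Sigma)\mid\alpha_i]=A_i$ and $E[U_i]=E[V_i]\Sigma$, where $E[V_i]=E[g(A_i,\Sigma)^2]$. The last quantity is positive under the condition in (ii). Since $y_{i0}$ is part of the type, $E[y_{i1}-P_i(\Sigma)y_{i0}\mid\alpha_i]=\eta_i$. This proves (ii).

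The estimator $\widehat A$ is a function of the sample means of finitely many monomials in the data, each with finite variance. Because $E[V_i]>0$ and $\Sigma>0$, this function is defined and smooth near the population means, where it takes the value $E[A_i]$. The central limit theorem and the delta method give (iii), and the plug-in delta method covariance estimator is consistent. The same argument applies to $f(A_i)$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ahn, S. C., and P. Schmidt (1995). Efficient estimation of models for dynamic panel data. \emph{Journal of Econometrics} 68, 5--27.

Arellano, M., and S. Bond (1991). Some tests of specification for panel data: Monte Carlo evidence and an application to employment equations. \emph{Review of Economic Studies} 58, 277--297.

Arellano, M., and S. Bonhomme (2012). Identifying distributional characteristics in random coefficients panel data models. \emph{Review of Economic Studies} 79, 987--1020.

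Atiyah, M. F., and I. G. Macdonald (1969). \emph{Introduction to Commutative Algebra}. Addison-Wesley.

Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80, 1337--1385.

Bonhomme, S. (2026). Back to feedback: Dynamics and heterogeneity in panel data. arXiv:2512.17576.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. \emph{Econometrica} 60, 567--596.

Chamberlain, G. (2022). Feedback in panel data models. \emph{Journal of Econometrics} 226, 4--20. First circulated in 1993.

Graham, B. S., and J. L. Powell (2012). Identification and estimation of average partial effects in ``irregular'' correlated random coefficient panel data models. \emph{Econometrica} 80, 2105--2152.

Hsiao, C., M. H. Pesaran, and A. K. Tahmiscioglu (1999). Bayes estimation of short-run coefficients in dynamic panel data models. In \emph{Analysis of Panels and Limited Dependent Variable Models}. Cambridge University Press.

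Huybrechts, D. (2005). \emph{Complex Geometry: An Introduction}. Springer.

Hwang, J., B. Kang, and S. Lee (2022). A doubly corrected robust variance estimator for linear GMM. \emph{Journal of Econometrics} 229, 276--298. arXiv:1908.07821.

Kaiser, J. F. (1990). On a simple algorithm to calculate the `energy' of a signal. \emph{Proceedings of ICASSP}, 381--384.

Lee, W. (2026). Identification and estimation of dynamic random coefficient models. arXiv:2505.01600.

Mavroeidis, S., Y. Sasaki, and I. Welch (2015). Estimation of heterogeneous autoregressive parameters with short panel data. \emph{Journal of Econometrics} 188, 219--235.

McCoy, N. H. (1942). Remarks on divisors of zero. \emph{American Mathematical Monthly} 49, 286--295.

Okui, R., and T. Yanagi (2019). Panel data analysis with heterogeneous dynamics. \emph{Journal of Econometrics} 212, 451--475.

Pesaran, M. H., and R. Smith (1995). Estimating long-run relationships from dynamic heterogeneous panels. \emph{Journal of Econometrics} 68, 79--113.

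Pesaran, M. H., and L. Yang (2024). Heterogeneous autoregressions in short $T$ panel data models. arXiv:2306.05299.

Robinson, P. M. (1978). Statistical inference for a random coefficient autoregressive model. \emph{Scandinavian Journal of Statistics} 5, 163--168.

Tang, X., and P. Yu (2026). Estimation of random-coefficient dynamic panel data models with a fixed $T$. arXiv:2608.23988.

Windmeijer, F. (2005). A finite sample correction for the variance of linear efficient two-step GMM estimators. \emph{Journal of Econometrics} 126, 25--51.

\endgroup
\end{document}
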